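# CONTINUOUS APPROXIMATE PROJECTIONS ONTO SUBSMOOTH SETS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximate projection theorem of Zheng and Ng attaches to each point outside a closed set an almost nearest point of the set and an exact unit normal there which almost norms the displacement. We ask whether this pair can be chosen continuously near the set. Given a concave modulus $\omega$, we prove that this is possible for all $\omega$-subsmooth sets in all Banach spaces if and only if $\int_0^1\omega(t)\,dt/t<\infty$. For the class of Hilbert spaces the exact condition is $\int_0^1\omega(t)^2\,dt/t<\infty$. In particular, the answer is positive for every closed convex set and negative for some subsmooth subset of $\ell_2$. It follows that in every Banach space $X$ the graph of the normal cone mapping of a closed convex set is a retract of $X\times X^*$ and, if $\dim X\ge2$, the norm-one support functionals of a bounded closed convex set form a pathwise connected set.

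**Key words.** *approximate projection theorem, subsmoothness, continuous selection, Dini condition, support functional*

**AMS subject classifications.** *49J52, 46B20, 41A65, 54C65*

## 1. Introduction

Projection onto a closed set is a basic device of variational analysis, since it turns information about distances into information about normals. In a general Banach space $X$ nearest points need not exist, and an approximate version takes their place. Let $A\subset X$ be nonempty and closed, and let $\gamma\in(0,1)$. We call $(a,a^*)$ a *$\gamma$-approximate projection* of $x\notin A$ if $a\in A$, $a^*$ is a Clarke normal to $A$ at $a$, $\|a^*\|=1$ and

$$\gamma\|x-a\|<\min\{d(x,A),\ \langle a^*,x-a\rangle\}.\tag{1.1}$$

Ng and Yang [16] proved that such pairs exist when $A$ is convex. Zheng and Ng [21] proved it for every closed set and used it to characterize linear regularity of subsmooth sets; see [20] for a recent application. Their pair comes from Ekeland's principle, applied to one point $x$ at a time.

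We ask whether the pair can depend continuously on $x$. A *$\gamma$-selection* on a subset of $X\setminus A$ is a map $x\mapsto(a(x),a^*(x))$ assigning to each point one of its $\gamma$-approximate projections. Continuity always refers to the norm topologies.

Several related results are known. In a Hilbert space the metric projection provides a continuous selection for convex sets, and locally for prox-regular sets [17]. This extends to certain uniformly convex spaces [2]. If no normal is required, continuous retractions onto many nonconvex sets come from Michael's theory of paraconvexity [14, 18].

Exact normals in general Banach spaces are harder to handle, even for convex sets. De Bernardi and Veselý [8] proved that, in dimension at least two, the support points of a bounded closed convex set form a pathwise connected set and its norm-one support functionals form an uncountable set. Using a version of Georgiev's parametric variational principle [10], Veselý [19] obtained pathwise connectedness for the functionals when $X$ has an equivalent Fréchet smooth norm. Higher connectedness was studied in [7], again under additional hypotheses in the case of functionals. To our knowledge, the smoothness hypothesis has not been removed.

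We answer the question for the subsmooth sets of Aussel, Daniilidis and Thibault [1], in terms of a concave modulus $\omega$ of subsmoothness.

**(A)** If $\int_0^1\omega(t)\,dt/t<\infty$, then every $\omega$-subsmooth set in every Banach space has, for each $\gamma$, a continuous $\gamma$-selection near the set. For a convex set it is defined on the whole complement.

**(B)** In a Hilbert space it suffices that $\int_0^1\omega(t)^2\,dt/t<\infty$.

**(C)** Both conditions are exact. If the integral diverges, there is an $\omega$-subsmooth set in a Banach space (resp. in $\ell_2$) for which not even $a(\cdot)$ can be chosen continuously, whatever $\gamma$ is.

Section 2 fixes the notation and proves two lemmas on approximate normals. Section 3 establishes a parametric version of the Bishop–Phelps–Bollobás theorem [3, 4] for $\omega$-subsmooth sets under the above integral conditions. Section 4 proves (A)–(C) and derives the consequences for convex sets.

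## 2. Subsmoothness with a modulus

Throughout, $X$ is a real Banach space and $A$ is a nonempty closed subset of $X$. We write $B(x,r)$ for an open ball and $B_X$ for the closed unit ball. The duality mapping $J=\partial(\frac12\|\cdot\|^2)$ is monotone, and $\|j\|=\|v\|$ for $j\in J(v)$. A Hilbert space is identified with its dual, so that there $J$ is the identity.

A vector $h$ belongs to the Clarke tangent cone $T_c(A,a)$ if, whenever $A\ni a_n\to a$ and $\tau_n\downarrow0$, there are $h_n\to h$ with $a_n+\tau_nh_n\in A$. The polar of $T_c(A,a)$ is the Clarke normal cone $N_c(A,a)$, which contains all Fréchet normals. If a continuous convex function $\varphi$ has a local minimum over $A$ at $a$, then

$$0\in\partial\varphi(a)+N_c(A,a)\tag{2.1}$$

(see [6, Section 2.4]). We also use the following result.

**THEOREM 2.1** ([21, Theorem 3.1]). *For every $\gamma\in(0,1)$, every $x\in X\setminus A$ has a $\gamma$-approximate projection.*

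A *modulus* is a continuous, nondecreasing, concave function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. Thus $\omega(kt)\le k\omega(t)$ for $k\ge1$. Given an open set $V\subset X$, we call $(y,y^*)$ a *normal pair* if $y\in A\cap V$ and $y^*\in N_c(A,y)$. We say that $A$ is *$\omega$-subsmooth on $V$* if every normal pair satisfies

$$\langle y^*,z-y\rangle\le\|y^*\|\,\|z-y\|\,\omega(\|z-y\|)\quad\text{for all }z\in A.\tag{2.2}$$

When $V=X$ we simply say that $A$ is *$\omega$-subsmooth*.

Condition (2.2) implies subsmoothness in the sense of [1] at every point of $A\cap V$. Convex sets satisfy it with $\omega=0$ and $V=X$. A set which is prox-regular at a point, in the sense used in [21], satisfies it with a linear $\omega$ on a neighborhood of that point.

In the rest of this section and in Section 3, $A$ is $\omega$-subsmooth on $V$. Inequality (2.2) passes to norm limits and forces $y^*$ to be a Fréchet normal. Hence *a limit $(a,a^*)$ of normal pairs with $a\in V$ is a normal pair.*

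For $\varepsilon,r>0$, we call $(u,u^*)\in X\times X^*$ an *$(\varepsilon,r)$-pair* if

$$d(u,A)\le\varepsilon r\quad\text{and}\quad\langle u^*,z-u\rangle\le\varepsilon r\ \text{ for all }z\in A\text{ with }\|z-u\|\le r.$$

Our first lemma says that normal pairs can be averaged if they are almost *anti*-monotonically related. The identity behind it is familiar from the extension theory of monotone sets [9].

**LEMMA 2.1.** *Let $\eta,r>0$ and $B(x,4r)\subset V$. Let $(y_i,y_i^*)$, $i=1,\dots,n$, be normal pairs such that*

$$\|y_i-x\|\le r,\qquad\|y_i^*\|\le3,\qquad\langle y_i^*-y_k^*,y_i-y_k\rangle\le2\eta r\quad\text{for all }i,k.$$

*Then every convex combination $(u,u^*)=\sum_i\lambda_i(y_i,y_i^*)$ is an $(\eta+27\omega(r),r)$-pair.*

*Proof.* For every $z\in X$,

$$\langle u^*,z-u\rangle=\sum_i\lambda_i\langle y_i^*,z-y_i\rangle+\frac12\sum_{i,k}\lambda_i\lambda_k\langle y_i^*-y_k^*,y_i-y_k\rangle.\tag{2.3}$$

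If $z\in A$ and $\|z-u\|\le r$, then $\|z-y_i\|\le3r$. By (2.2), the right side is at most $27r\omega(r)+\eta r$.

If $u\notin A$, take a $\frac45$-approximate projection $(a,a^*)$ of $u$. Since $d(u,A)\le2r$, we have $\|u-a\|<\frac52r$. Therefore $a\in V$ and $\|y_i-a\|<\frac92r$, and

$$\tfrac45d(u,A)\le\langle a^*,u-a\rangle=\sum_i\lambda_i\langle a^*,y_i-a\rangle\le\tfrac{81}4r\omega(r).$$

Thus $d(u,A)\le27r\omega(r)$. ∎

The second lemma produces such normal pairs by approximately solving an inclusion of Minty type [15].

**LEMMA 2.2.** *Let $(u,u^*)$ be an $(\varepsilon,r)$-pair with $\|u^*\|\le2$, $\varepsilon\le\frac1{50}$ and $B(u,r)\subset V$. Then there are a normal pair $(y,y^*)$, a vector $v$ with $\|v\|<\frac14$ and $j\in J(v)$ such that*

$$\|y-u\|<\frac r4,\quad\|y^*-u^*\|<50\varepsilon,\quad\Big\|\frac{y-u}r-v\Big\|<\frac1{1600},\quad\Big\|\frac{u^*-y^*}{200\varepsilon}-j\Big\|<\frac1{1600}.\tag{2.4}$$

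*Proof.* On the complete set $A_0=A\cap(u+rB_X)$ consider

$$\varphi(z)=\frac{100\varepsilon}r\|z-u\|^2-\langle u^*,z-u\rangle.$$

Some $z_0\in A$ satisfies $\|z_0-u\|\le2\varepsilon r$, and then $\varphi(z_0)\le5\varepsilon r$. Ekeland's principle gives $y\in A_0$ with $\varphi(y)\le5\varepsilon r$ which minimizes $\varphi+\frac\varepsilon{16}\|\cdot-y\|$ over $A_0$.

Put $v=(y-u)/r$. Since $\varphi(y)\ge100\varepsilon r\|v\|^2-\varepsilon r$, we get $\|v\|\le\sqrt{0.06}<0.245$. In particular the minimum is a local minimum over $A$. By (2.1) there are $y^*\in N_c(A,y)$ and $j\in J(v)$ with $\|u^*-y^*-200\varepsilon j\|\le\varepsilon/16$. This gives (2.4). ∎

## 3. A parametric Bishop–Phelps–Bollobás theorem

We now correct a continuous family of approximate pairs to a continuous family of exact ones. Repeated approximate solution of Minty's problem was used, for a single pair and a monotone operator, by Marques Alves and Svaiter [13]. The additional point here is that nearby solutions can be glued by Lemma 2.1. In this section $M$ is a metric space, and the parameter $t\in M$ is often suppressed.

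**LEMMA 3.1.** *Let $(u,u^*):M\to X\times X^*$ and $\varepsilon,r:M\to(0,\infty)$ be continuous. Suppose that, at each $t$, $(u,u^*)$ is an $(\varepsilon,r)$-pair with $\|u^*\|\le2$, $\varepsilon\le\frac1{50}$ and $B(u,2r)\subset V$. Then there is a continuous family $(\bar u,\bar u^*)$ of $\big(\frac\varepsilon2+27\omega(\frac r2),\frac r2\big)$-pairs with*

$$\|\bar u-u\|\le r/4,\qquad\|\bar u^*-u^*\|\le50\varepsilon.$$

*If $X$ is a Hilbert space, one can require in addition that*

$$\bar u^*-u^*=-\frac{200\varepsilon}r(\bar u-u).\tag{3.1}$$

*Proof.* For fixed $(y,y^*,v,j)$, the inequalities (2.4) define an open set of parameters. By Lemma 2.2 these sets cover $M$. Take a subordinate locally finite partition of unity $\{\lambda_i\}$, with corresponding data $(y_i,y_i^*,v_i,j_i)$, and put

$$(\bar u,\tilde u^*)=\sum_i\lambda_i(y_i,y_i^*).$$

Fix $t$ and consider only indices with $\lambda_i(t)>0$. Write $\hat v_i=(y_i-u)/r$ and $\hat\jmath_i=(u^*-y_i^*)/(200\varepsilon)$. All of $v_i,j_i,\hat v_i,\hat\jmath_i$ have norm less than $\frac14$. By (2.4) and the monotonicity of $J$,

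$$\langle\hat\jmath_i-\hat\jmath_k,\hat v_i-\hat v_k\rangle\ge\langle j_i-j_k,v_i-v_k\rangle-\tfrac1{800}\ge-\tfrac1{800}.$$

Hence $\langle y_i^*-y_k^*,y_i-y_k\rangle\le\varepsilon r/4$. Lemma 2.1, with center $u$ and radius $r/2$, shows that $(\bar u,\tilde u^*)$ is an $(\frac\varepsilon4+27\omega(\frac r2),\frac r2)$-pair. For a general $X$ we take $\bar u^*=\tilde u^*$.

In a Hilbert space we define $\bar u^*$ by (3.1). There $j_i=v_i$, so

$$\|\bar u^*-\tilde u^*\|=200\varepsilon\Big\|\sum_i\lambda_i(\hat\jmath_i-\hat v_i)\Big\|\le\varepsilon/4,$$

and $(\bar u,\bar u^*)$ has the required properties. ∎

To iterate this lemma we use the following assumption.

**(D)** Either $p=1$, or $p=2$ and $X$ is a Hilbert space; and $\int_0^1\omega(t)^p\,dt/t<\infty$.

Under (D), the function

$$\Omega(r)=54\Big(\sum_{k=0}^\infty\omega(2^{-k}r)^p\Big)^{1/p}$$

is finite, continuous and nondecreasing, and $\Omega(0)=0$.

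**THEOREM 3.1.** *Let $A$ be $\omega$-subsmooth on $V$ and assume (D). Let $(u,u^*):M\to X\times X^*$ and $\varepsilon,r:M\to(0,\infty)$ be continuous. Suppose that, at each $t$, $(u,u^*)$ is an $(\varepsilon,r)$-pair with*

$$\|u^*\|\le1,\qquad B(u,2r)\subset V,\qquad\Omega(r)\le\varepsilon\le10^{-3}.$$

*Then there is a continuous family $(a,a^*)$ of normal pairs such that $\|a-u\|\le r/2$ and $\|a^*-u^*\|\le500\varepsilon$.*

*Proof.* Put $r_k=2^{-k}r$, $\varepsilon_0=\varepsilon$ and $\varepsilon_{k+1}=\varepsilon_k/2+27\omega(r_{k+1})$. By induction,

$$54\omega(r_k)\le\varepsilon_k,\qquad\varepsilon_k/2\le\varepsilon_{k+1}\le\varepsilon_k.\tag{3.2}$$

Let $E_k=(\sum_{i\ge k}\varepsilon_i^p)^{1/p}$. Solving the recursion and using Minkowski's inequality, we get $E_0\le2\varepsilon+\Omega(r)\le3\varepsilon$. Each $\varepsilon_i$ is nondecreasing in $\varepsilon$ and in $r$, so $E_k\to0$ locally uniformly on $M$.

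Starting from $(u_0,u_0^*)=(u,u^*)$, we apply Lemma 3.1 repeatedly, with (3.1) when $p=2$. We claim that this yields continuous families $(u_l,u_l^*)$ of $(\varepsilon_l,r_l)$-pairs such that

$$\|u_l-u_k\|\le r_k/2,\qquad\|u_l^*-u_k^*\|\le160E_k\qquad(k\le l).\tag{3.3}$$

Suppose this has been achieved up to the index $l-1$. Then $\|u_k^*\|\le1+480\varepsilon$ for $k<l$, and the balls $B(u_k,2r_k)$ decrease with $k$. So Lemma 3.1 applies and gives $(u_l,u_l^*)$ with $\|u_l^*\|\le1+530\varepsilon\le2$. The first inequality in (3.3) follows by summation, and so does the second if $p=1$.

Let $p=2$ and $k<l$. Choose $z_k,z_l\in A$ with $\|z_i-u_i\|\le2\varepsilon_ir_i$ for $i=k,l$. Since $\|z_l-u_k\|\le r_k$,

$$\langle u_k^*,u_l-u_k\rangle\le\varepsilon_kr_k+4\varepsilon_lr_l\le3\varepsilon_kr_k.$$

Let $(y,y^*)$ be the normal pair which Lemma 2.2 assigns to $(u_l,u_l^*)$. Then $\|y^*\|\le3$ and $\|z_k-y\|\le r_k$. By (2.2) and (3.2),

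$$\begin{aligned}\langle u_l^*,u_k-u_l\rangle&=\langle u_l^*,u_k-z_k\rangle+\langle u_l^*,z_k-y\rangle+\langle u_l^*,y-u_l\rangle\\&\le4\varepsilon_kr_k+\big(3\omega(r_k)+50\varepsilon_l\big)r_k+\varepsilon_lr_l\le55\varepsilon_kr_k.\end{aligned}$$

With $h_i=u_l^*-u_i^*$, the sum of these two estimates is

$$\langle h_k,u_k-u_l\rangle\le58\varepsilon_kr_k.\tag{3.4}$$

The numbers $\mu_i=r_i/(200\varepsilon_i)$ are nonincreasing by (3.2). By (3.1) and $h_l=0$,

$$u_k-u_l=\sum_{i=k}^{l-1}\mu_i(h_i-h_{i+1})=\mu_kh_k-\sum_{i=k+1}^{l-1}(\mu_{i-1}-\mu_i)h_i.$$

Put $m_k=\max_{k\le i\le l}\|h_i\|$. It follows that

$$\langle h_k,u_k-u_l\rangle\ge\mu_k\big(\|h_k\|^2-\|h_k\|m_{k+1}\big)\ge\frac{\mu_k}2\big(\|h_k\|^2-m_{k+1}^2\big).$$

Together with (3.4), this gives $m_k^2\le m_{k+1}^2+23200\varepsilon_k^2$. Since $m_l=0$, we obtain $m_k\le160E_k$, which proves (3.3).

By (3.3), $(u_k,u_k^*)$ converges locally uniformly to a continuous family $(a,a^*)$ with $\|a-u\|\le r/2$ and $\|a^*-u^*\|\le480\varepsilon$. In particular $a\in V$. By Lemma 2.2, each $(a(t),a^*(t))$ is a limit of normal pairs, and hence is a normal pair. ∎

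## 4. Main results

We begin with the continuous approximate projection theorem.

**THEOREM 4.1.** *Let $A$ be $\omega$-subsmooth on $V$, assume (D), and let $\gamma\in(0,1)$. Then there are an open set $U\supset A\cap V$ and a continuous $\gamma$-selection on $U\setminus A$. If $A$ is convex, one can take $U=X$.*

*Proof.* Choose $\alpha\in(0,10^{-3}]$ such that

$$\gamma(1+2\alpha)(1+500\alpha)<1-503\alpha.\tag{4.1}$$

Write $d=d(x,A)$ and put

$$U=\{x\in X:\ 8d<d(x,X\setminus V),\ \ \Omega(2d)<\alpha^2\},$$

where $d(x,\emptyset)=+\infty$. This is an open set containing $A\cap V$. For convex $A$ we use $\omega=0$ and $V=X$, and get $U=X$.

By Theorem 2.1, for each $x\in U\setminus A$ there is a normal pair $(y,y^*)$ with $\|y^*\|=1$ and

$$\|x-y\|<(1+\alpha^2)d,\qquad\langle y^*,x-y\rangle>(1-\alpha^2)d.\tag{4.2}$$

These conditions are open in $x$. A partition of unity therefore gives a continuous map $(u,u^*)$ on $U\setminus A$ whose value at $x$ is a convex combination of such pairs $(y_i,y_i^*)$. For any two of them,

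$$\langle y_i^*,y_i-y_k\rangle=\langle y_i^*,x-y_k\rangle-\langle y_i^*,x-y_i\rangle\le2\alpha^2d.$$

By Lemma 2.1, $(u,u^*)$ is an $(\alpha^2+27\omega(2d),2d)$-pair. As $54\omega(2d)<\alpha^2$, it is also an $(\alpha,3\alpha d)$-pair. Moreover $\|u^*\|\le1$ and $\|x-u\|\le(1+\alpha^2)d$. From (2.3), (2.2) and (4.2),

$$\langle u^*,x-u\rangle\ge(1-\alpha^2)d-4d\,\omega(4d)\ge(1-2\alpha^2)d.$$

Theorem 3.1 now gives a continuous family $(a,b^*)$ of normal pairs with $\|a-u\|\le\frac32\alpha d$ and $\|b^*-u^*\|\le500\alpha$. Consequently

$$\|x-a\|\le(1+2\alpha)d,\qquad\|b^*\|\le1+500\alpha,\qquad\langle b^*,x-a\rangle\ge(1-503\alpha)d>0.$$

By (4.1), $(a,b^*/\|b^*\|)$ is a continuous $\gamma$-selection. ∎

Theorem 3.1 also describes the topology of the graph

$$\mathcal N(A)=\{(a,a^*):a\in A,\ a^*\in N_c(A,a)\}.$$

**COROLLARY 4.1.** *If $A$ is $\omega$-subsmooth and (D) holds, then $\mathcal N(A)$ is a retract of an open subset of $X\times X^*$. If $A$ is a nonempty closed convex subset of any Banach space $X$, then $\mathcal N(A)$ is a retract of $X\times X^*$.*

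*Proof.* Let $\delta$ be the distance from $(x,x^*)$ to the closed set $\mathcal N(A)$ in the maximum norm. Put $r=\max\{\sqrt\delta,10^4\delta\}$ and $m=\|x^*\|+r$. The open set $O=\{\Omega(r)<5\cdot10^{-4}\}$ contains $\mathcal N(A)$, and it is the whole space if $\omega=0$.

On $M=O\setminus\mathcal N(A)$ put $\varepsilon=4\delta/r+\Omega(r)\le10^{-3}$. Given $(x,x^*)\in M$, take $(y,y^*)\in\mathcal N(A)$ within $2\delta$ of it. For $z\in A$ with $\|z-x\|\le r$,

$$\begin{aligned}\langle x^*,z-x\rangle&=\langle x^*-y^*,z-x\rangle+\langle y^*,y-x\rangle+\langle y^*,z-y\rangle\\&\le2\delta r+2\delta m+4mr\omega(r)\le m\varepsilon r.\end{aligned}$$

Since also $d(x,A)\le\delta$, $(x,x^*/m)$ is an $(\varepsilon,r)$-pair. Let $(a,a^*)$ be given by Theorem 3.1. The continuous map $(x,x^*)\mapsto(a,ma^*)$ moves points by at most $\max\{r/2,500m\varepsilon\}$. This bound tends to $0$ as $(x,x^*)$ approaches a point of $\mathcal N(A)$. Hence the map extends by the identity to a retraction of $O$ onto $\mathcal N(A)$. ∎

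The next corollary removes, for bounded sets, the smoothness hypothesis from the connectedness theorem of [19]. Taking $A=B_X$ gives a statement about norm-attaining functionals.

**COROLLARY 4.2.** *Let $A$ be a nonempty bounded closed convex subset of a Banach space $X$ with $\dim X\ge2$. Let $S$ be the unit sphere of $X^*$, and let $\Sigma$ consist of the elements of $S$ which attain their supremum on $A$. Then there is a continuous map $h:S\times[0,1]\to S$ with*

$$\|h(x^*,s)-x^*\|\le s\ \text{ for all }s,\qquad h(x^*,s)\in\Sigma\ \text{ for }s>0.$$

*In particular, $\Sigma$ is pathwise connected and locally pathwise connected.*

*Proof.* On $M=S\times(0,1]$ put $\varepsilon=10^{-3}s$. The support function of $A$ is continuous, so a partition of unity gives a continuous $u:M\to A$ with $\langle x^*,u\rangle>\sup_Ax^*-\varepsilon$. Then $(u,x^*)$ is an $(\varepsilon,1)$-pair. Theorem 3.1 gives continuous normal pairs with $\|a^*-x^*\|\le s/2$. Put $h=a^*/\|a^*\|$ on $M$ and $h(x^*,0)=x^*$.

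If $\pi$ is a path in $S$ with endpoints in $\Sigma$ and $0<\delta\le1$, then $\tau\mapsto h(\pi(\tau),\delta\tau(1-\tau))$ is a path in $\Sigma$ which has the same endpoints and stays within $\delta$ of $\pi$. The last assertion follows. ∎

We turn to the necessity of (D). The building block is a smooth one-parameter family of functions whose approximate critical points cannot be followed continuously from one end to the other. As in Kakutani's fixed-point-free map [11], the mechanism is the shift.

**LEMMA 4.1.** *Let $H=\ell_2(\mathbb Z)$. There are $c\in(0,1]$ and $C^1$ functions $G:\mathbb R\times H\to\mathbb R$ and $\sigma:\mathbb R\times H\to[-1,1]$, with derivatives bounded and Lipschitz on $[-1,1]\times B_H$, such that for all $\zeta\in B_H$:*

*(i) $\sigma(s,\zeta)=-1$ if $s\le-\frac12$, and $\sigma(s,\zeta)=1$ if $s\ge\frac12$;*

*(ii) if $|\sigma(s,\zeta)|<1$, then $\|\nabla_\zeta G(s,\zeta)+\nu\|\ge c$ for all $\nu\in N_c(B_H,\zeta)$.*

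*Proof.* Fix $2<\rho_1<\rho_2<3$ and $4<\rho_3<\rho_4<5$. Choose nonpositive $C^\infty$ functions $P_1,P_2,Q,R$ on $\mathbb R$, supported in $[2,3]$, $[4,5]$, $[2,5]$, $[-1,5]$ respectively, and put $P=P_1+P_2$. We require the critical sets of $\rho^2+P(\rho)$, $\rho^2+Q(\rho)$ and $\rho^2+R(\rho)$ to be

$$\{0,\rho_1,\rho_2,\rho_3,\rho_4\},\qquad\{0,\rho_1,\rho_4\},\qquad\{\rho_2\},$$

with all critical points nondegenerate. Such functions are obtained by redrawing the parabola below itself on the indicated intervals. Wherever they occur, $\rho_1,\rho_3$ are local maxima and $\rho_2,\rho_4$ are local minima.

Let $\beta$ be smooth and nonincreasing, equal to $1$ on $(-\infty,\frac1{64}]$ and to $0$ on $[\frac1{16},\infty)$. For a function $m$ on $\mathbb R$ and a unit vector $v\in H$, write

$$[m,v](z)=m(\langle z,v\rangle)\,\beta\big(\|z\|^2-\langle z,v\rangle^2\big).$$

As $s$ runs through each of the four *phases* $[0,1],\dots,[3,4]$, let $\lambda=\lambda(s)$ increase smoothly from $0$ to $1$ and be constant near the endpoints. With $(e_i)$ the standard basis, put $v_i=\cos(\frac{\pi\lambda}2)e_i+\sin(\frac{\pi\lambda}2)e_{i+1}$ and define

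$$G_0(s,\cdot)=\|\cdot\|^2+\begin{cases}[R,e_0]+\sum_{i\ne0}[\lambda Q,e_i],&0\le s\le1,\\ [(1-\lambda)R+\lambda P,e_0]+\sum_{i\ne0}[(1-\lambda)Q+\lambda P,e_i],&1\le s\le2,\\ \sum_i[P_1,e_i]+\sum_i[P_2,v_i],&2\le s\le3,\\ \sum_i[(1-\lambda)P+\lambda Q,e_i],&3\le s\le4.\end{cases}$$

The formulas agree at $s=1,2,3$. Let $G_0$ be constant in $s$ for $s\le0$ and for $s\ge4$.

Attach to each term $[m,v]$ a segment $Iv$. In the third phase these are $[-1,3]e_0$, $[2,3]e_i$ $(i\ne0)$ and $[4,5]v_i$. In the other phases they are $[-1,5]e_0$ and $[2,5]e_i$ $(i\ne0)$. The term vanishes outside the tube

$$\{\rho v+n:\ \rho\in I,\ n\perp v,\ \|n\|\le\tfrac14\}.$$

Since $\langle v_i,v_k\rangle\le\frac12$ for $i\ne k$, the segments are at mutual distance at least $1$ at each time. Hence $G_0$ is smooth, with derivatives of each order bounded on bounded sets. Outside the tubes, $\nabla_zG_0=2z$ and $\|z\|\ge\frac14$. In a tube,

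$$\nabla_zG_0=\big(2\rho+m'(\rho)\beta(\|n\|^2)\big)v+2\big(1+m(\rho)\beta'(\|n\|^2)\big)n,\tag{4.3}$$

and $m\beta'\ge0$. So the critical set $C=\{(s,z):\nabla_zG_0(s,z)=0\}$ consists of the points $(s,\rho v)$ on the segments for which $2\rho+m'(\rho)=0$.

If $\|\nabla_zG_0\|$ is small, then (4.3) shows that $\|n\|$ and $|2\rho+m'(\rho)|$ are small. Only finitely many different functions $(s,\rho)\mapsto2\rho+m'(\rho)$ occur, each on a compact rectangle. Therefore

$$\text{for each }\eta>0\text{ there is }c\in(0,1]\text{ such that }\ \|\nabla_zG_0(s,z)\|<c\ \Rightarrow\ d((s,z),C)<\eta.\tag{4.4}$$

Let $C^-\subset C$ consist of the following critical points:

- for $s\le1$, the point $\rho_2e_0$;
- for $1\le s\le2$, the point $\rho_2e_0$ and the critical points $\rho e_i$ with $i<0$ and $\rho_1<\rho<\rho_4$;
- for $2\le s\le3$, the points $\rho_2e_i$ with $i\le0$ and $\rho_3v_i$ with $i<0$;
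- for $3\le s\le4$, the critical points $\rho e_i$ with $i\le0$ and $\rho_1<\rho<\rho_4$.

These descriptions agree at $s=1,2,3$. Put $C^+=C\setminus C^-$. Then $C^-\subset\{s<4\}$ and $C^+\subset\{s>0\}$.

We claim that $d(C^-,C^+)>0$. The point $\rho_2$ is a nondegenerate critical point throughout the interpolation between $R$ and $P$. The same holds for $\rho_1$ and $\rho_4$ throughout the interpolation between $Q$ and $P$. Thus, for each phase and each segment, $C^-$ and $C^+$ correspond to disjoint compact sets of pairs $(s,\rho)$, and only finitely many different configurations occur. Distinct segments stay apart and move at bounded speed, and nothing depends on $s$ near the integers. The claim follows.

Hence $C^-\cup\{s\le-1\}$ and $C^+\cup\{s\ge5\}$ are at positive distance. For some $\eta>0$, there is a bounded Lipschitz function equal to $-2$ and $2$ on their respective $\eta$-neighborhoods. By the Lasry–Lions theorem [12], every bounded uniformly continuous function on a Hilbert space is a uniform limit of $C^1$ functions with bounded Lipschitz derivative. Approximating within $1$ and composing with a smooth real function, we obtain such a function $\sigma_0$ with values in $[-1,1]$, equal to $-1$ and $1$ on the two neighborhoods.

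Take $c$ from (4.4) and put

$$G(s,\zeta)=G_0(2+6s,6\zeta),\qquad\sigma(s,\zeta)=\sigma_0(2+6s,6\zeta).$$

Property (i) is clear. Property (ii) follows from (4.4) if $\|\zeta\|<1$. If $\|\zeta\|=1$, it holds because $\nabla_\zeta G=72\zeta$ and $N_c(B_H,\zeta)=\mathbb R_+\zeta$. ∎

We now place copies of this block at a geometric sequence of scales, each one driven by the function $\sigma$ of the preceding one.

**THEOREM 4.2.** *Let $p\in\{1,2\}$, and let $\omega$ be a modulus with $\int_0^1\omega(t)^p\,dt/t=\infty$. Then there are a separable Banach space $X$, which is a Hilbert space if $p=2$, an $\omega$-subsmooth set $A\subset X$ and a point $\bar a\in A$ with the following property. For every $\gamma\in(0,1)$ and every neighborhood $U$ of $\bar a$, no $\gamma$-selection on $U\setminus A$ has a continuous first component.*

*Proof.* Take $G,\sigma,c$ from Lemma 4.1. Choose $L\ge1$ such that, on $[-1,1]\times B_H$, the partial derivatives of $G$ and $\sigma$ have norm at most $L$ and their first order Taylor remainders are at most $L(|s'-s|+\|\zeta'-\zeta\|)^2$. Put

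$$\theta=\frac c{4L^2},\qquad r_k=\theta^k,\qquad\omega_k=\omega(r_k),\qquad b_k=\omega_k-\theta\omega_{k-1}.$$

Concavity gives $0\le b_k\le\omega_k$, and the hypothesis gives $(\omega_k)\notin\ell_p$.

Let $W=\mathbb R\oplus H\oplus H\oplus\cdots$ and $X=W\oplus\mathbb R$, where the sums are $c_0$-sums if $p=1$ and $\ell_2$-sums if $p=2$. In both cases $W^*$ is the $\ell_p$-sum. Consider the closed convex set

$$D=\{w=(w_0,w_1,\dots)\in W:\ \|w_k\|\le r_k\text{ for all }k\ge0\}.$$

Put $s_0(w)=w_0$ and, for $k\ge1$,

$$s_k(w)=\sigma\big(s_{k-1}(w),w_k/r_k\big),\qquad g_k(w)=G\big(s_{k-1}(w),w_k/r_k\big).$$

With $\kappa=1/(24L^2)$, define

$$f=\kappa\sum_{k\ge1}b_kr_kg_k,\qquad A=\{(w,t):w\in D,\ t\ge f(w)\}.$$

The function $f$ is continuous on $D$, so $A$ is closed.

*Step 1: a Taylor estimate.* Let $w,w'\in D$ and $\rho=\|w'-w\|>0$. Put $\delta_k=\|w_k'-w_k\|/r_k\le\min\{2,\rho/r_k\}$. For $F\in\{s_k,g_k\}$, let $\Delta_k$ be the largest of the numbers $|F(w')-F(w)|$ and $|F'(w)(w'-w)|$, and let $R_k$ be the largest of the numbers $|F(w')-F(w)-F'(w)(w'-w)|$. For $k=0$ use only $s_0$, so that $\Delta_0=\delta_0$ and $R_0=0$. The chain rule gives

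$$\Delta_k\le L(\Delta_{k-1}+\delta_k),\qquad R_k\le LR_{k-1}+L(\Delta_{k-1}+\delta_k)^2.$$

Since $2L\theta\le\frac12$, induction yields

$$\Delta_k\le2L\rho/r_k,\qquad\Delta_k\le(2L)^{k+1},\qquad R_k\le8L(\rho/r_k)^2.$$

In particular, the series

$$f'(w;w'-w):=\kappa\sum_{k\ge1}b_kr_k\,g_k'(w)(w'-w)$$

converges uniformly and is continuous on $D\times D$.

Let $l\ge0$ be the least index with $r_{l+1}<\rho$. Then $\Delta_l\le2L$, and the recursion gives $R_k\le2\Delta_k\le2(2L)^{k-l+1}$ for $k>l$. Hence

$$\sum_{k>l}b_kr_kR_k\le16L^2\rho\,\omega(\rho).$$

If $l\ge1$, then $\rho\le r_l$. The terms $b_k/r_k=\omega_k/r_k-\omega_{k-1}/r_{k-1}$ telescope, so

$$\sum_{k=1}^lb_kr_kR_k\le8L\rho^2\,\omega(r_l)/r_l\le8L\rho\,\omega(\rho).$$

By the choice of $\kappa$,

$$|f(w')-f(w)-f'(w;w'-w)|\le\rho\,\omega(\rho).\tag{4.5}$$

*Step 2: $A$ is $\omega$-subsmooth.* Let $u=(w,t)\in A$ and $w'\in D$. We claim that

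$$(w'-w,\mu)\in T_c(A,u)\quad\text{whenever}\quad\mu\ge f'(w;w'-w)-(t-f(w)).\tag{4.6}$$

Let $A\ni(w^n,t_n)\to u$ and $1\ge\tau_n\downarrow0$. Put

$$\mu_n=\frac{f(w^n+\tau_n(w'-w^n))-f(w^n)}{\tau_n}-(t_n-f(w^n)).$$

Then $(w^n,t_n)+\tau_n(w'-w^n,\max\{\mu,\mu_n\})\in A$. By (4.5) and the continuity of $f$ and $f'$, we have $\max\{\mu,\mu_n\}\to\mu$. This proves (4.6).

If $z=(w',t')\in A$ and $\rho=\|w'-w\|$, then (4.5) and (4.6) give $z-u+(0,\rho\omega(\rho))\in T_c(A,u)$. Since $\rho\le\|z-u\|$, (2.2) follows.

*Step 3: a barrier.* Put

$$O^\pm=\{w\in D:\ \pm s_k(w)>\tfrac12\text{ for some }k\ge0\}.$$

These sets are nonempty and relatively open in $D$. By Lemma 4.1(i), $\pm s_k(w)>\frac12$ implies $s_l(w)=\pm1$ for all $l>k$, so they are disjoint. We claim that if $u=(w,t)\in A$ and $w\notin O^-\cup O^+$, then

$$\langle u^*,x-u\rangle\le0\quad\text{for all }u^*\in N_c(A,u)\text{ and }x\in D\times\mathbb R.\tag{4.7}$$

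Write $u^*=(w^*,-\lambda)$. By (4.6), $\lambda\ge0$ and

$$\langle w^*,w'-w\rangle\le\lambda f'(w;w'-w)\quad\text{for all }w'\in D.\tag{4.8}$$

So it suffices to exclude $\lambda>0$. Suppose $\lambda>0$, and vary only the $k$th coordinate in (4.8), where $k\ge1$. This gives

$$\frac{w_k^*}{\lambda\kappa}\in b_k\nabla_\zeta G\big(s_{k-1}(w),w_k/r_k\big)+\xi_k+N_c(B_H,w_k/r_k),\qquad\xi_k=\sum_{l>k}b_lr_l\nabla_{w_k}g_l(w).$$

By the chain rule, $\|\nabla_{w_k}g_l\|\le L^{l-k+1}/r_k$. Therefore $\|\xi_k\|\le2L^2\theta\omega_k=c\omega_k/2$. As $|s_k(w)|\le\frac12$, Lemma 4.1(ii) yields

$$\frac{\|w_k^*\|}{\lambda\kappa}\ge cb_k-\frac c2\omega_k\ge\frac c2\Big(\omega_k-\frac12\omega_{k-1}\Big).$$

Thus $\omega_k\le\frac12\omega_{k-1}+\frac2{c\lambda\kappa}\|w_k^*\|$ for all $k\ge1$. Since $(\|w_k^*\|)\in\ell_p$, this forces $(\omega_k)\in\ell_p$, a contradiction. So (4.7) holds.

*Step 4: conclusion.* By (4.7) and (1.1), if $(a,a^*)$ is an approximate projection of a point of $(D\times\mathbb R)\setminus A$, then the $W$-component of $a$ lies in $O^-\cup O^+$. Applying Theorem 2.1 to $(w,f(w)-\delta)$ with $\delta\downarrow0$, we see that $O^-\cup O^+$ is dense in $D$. Since $D$ is connected, the closures of $O^-$ and $O^+$ have a common point $\bar w$. Put $\bar a=(\bar w,f(\bar w))$.

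Suppose that $(a(\cdot),a^*(\cdot))$ is a $\gamma$-selection on $U\setminus A$ with $a(\cdot)$ continuous, where $U$ is a neighborhood of $\bar a$. Take $w^\pm\in O^\pm$ close to $\bar w$ and put $w(\tau)=(1-\tau)w^-+\tau w^+$. For small $\delta>0$ the path

$$x(\tau)=\big(w(\tau),f(w(\tau))-\delta\big),\qquad0\le\tau\le1,$$

lies in $U\setminus A$. The $W$-component of $a(x(\tau))$ is then a path in $O^-\cup O^+$ within $\delta/\gamma$ of $w(\tau)$. For small $\delta$ it starts in $O^-$ and ends in $O^+$. This is impossible, because these sets are disjoint and relatively open. ∎

Theorems 4.1 and 4.2 combine to give the following characterization.

**THEOREM 4.3.** *For a modulus $\omega$, the following statements are equivalent.*

*(i) $\int_0^1\omega(t)\,dt/t<\infty$.*

*(ii) For every Banach space $X$, every $\omega$-subsmooth set $A\subset X$ and every $\gamma\in(0,1)$, there are an open set $U\supset A$ and a continuous $\gamma$-selection on $U\setminus A$.*

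*(iii) For every Banach space $X$, every $\omega$-subsmooth set $A\subset X$ and every $\bar a\in A$, there are $\gamma\in(0,1)$, a neighborhood $U$ of $\bar a$ and a $\gamma$-selection on $U\setminus A$ with continuous first component.*

*The equivalence remains true if "Banach" is replaced by "Hilbert" in (ii) and (iii), and $\omega(t)$ by $\omega(t)^2$ in (i).*

*Example.* Let $\omega(t)=(\log(1/t))^{-s}$ for small $t$, extended as a constant, where $s>0$. Statement (ii) holds for all Banach spaces exactly when $s>1$, and for all Hilbert spaces exactly when $s>\frac12$. In particular, subsmoothness alone does not suffice, even in $\ell_2$.

*Remark.* Lemma 4.1 has no finite-dimensional analogue. In finite dimensions, Browder's continuation theorem [5] gives a connected set of solutions of $0\in\nabla_\zeta G(s,\zeta)+N_c(B_H,\zeta)$ joining $s=-1$ to $s=1$, and $\sigma$ would vanish somewhere on it. Accordingly, the necessity in Theorem 4.3 concerns the two classes of spaces. We do not determine the exact condition for a fixed finite-dimensional space or for an arbitrary fixed non-Hilbert space.

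## REFERENCES

[1] D. Aussel, A. Daniilidis and L. Thibault, Subsmooth sets: functional characterizations and related concepts, Trans. Amer. Math. Soc., 357 (2005), pp. 1275–1301.

[2] F. Bernard, L. Thibault and N. Zlateva, Characterizations of prox-regular sets in uniformly convex Banach spaces, J. Convex Anal., 13 (2006), pp. 525–559.

[3] E. Bishop and R. R. Phelps, The support functionals of a convex set, in Convexity, Proc. Sympos. Pure Math. 7, Amer. Math. Soc., Providence, 1963, pp. 27–35.

[4] B. Bollobás, An extension to the theorem of Bishop and Phelps, Bull. London Math. Soc., 2 (1970), pp. 181–182.

[5] F. E. Browder, On continuity of fixed points under deformations of continuous mappings, Summa Brasil. Math., 4 (1960), pp. 183–191.

[6] F. H. Clarke, Optimization and Nonsmooth Analysis, Wiley, New York, 1983.

[7] C. A. De Bernardi, Higher connectedness properties of support points and functionals of convex sets, Canad. J. Math., 65 (2013), pp. 1236–1254.

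[8] C. De Bernardi and L. Veselý, On support points and support functionals of convex sets, Israel J. Math., 171 (2009), pp. 15–27.

[9] H. Debrunner and P. Flor, Ein Erweiterungssatz für monotone Mengen, Arch. Math., 15 (1964), pp. 445–447.

[10] P. G. Georgiev, Parametric Borwein–Preiss variational principle and applications, Proc. Amer. Math. Soc., 133 (2005), pp. 3211–3225.

[11] S. Kakutani, Topological properties of the unit sphere of a Hilbert space, Proc. Imp. Acad. Tokyo, 19 (1943), pp. 269–271.

[12] J.-M. Lasry and P.-L. Lions, A remark on regularization in Hilbert spaces, Israel J. Math., 55 (1986), pp. 257–266.

[13] M. Marques Alves and B. F. Svaiter, Brøndsted–Rockafellar property and maximality of monotone operators representable by convex functions in non-reflexive Banach spaces, J. Convex Anal., 15 (2008), pp. 693–706.

[14] E. Michael, Paraconvex sets, Math. Scand., 7 (1959), pp. 372–376.

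[15] G. J. Minty, Monotone (nonlinear) operators in Hilbert space, Duke Math. J., 29 (1962), pp. 341–346.

[16] K. F. Ng and W. H. Yang, Error bounds for abstract linear inequality systems, SIAM J. Optim., 13 (2002), pp. 24–43.

[17] R. A. Poliquin, R. T. Rockafellar and L. Thibault, Local differentiability of distance functions, Trans. Amer. Math. Soc., 352 (2000), pp. 5231–5249.

[18] D. Repovš and P. V. Semenov, On continuous choice of retractions onto nonconvex subsets, arXiv:0810.3895.

[19] L. Veselý, A parametric smooth variational principle and support properties of convex sets and functions, J. Math. Anal. Appl., 350 (2009), pp. 550–561.

[20] Z. Wei, M. Théra and J.-C. Yao, Subtransversality and strong CHIP of closed sets in Asplund spaces, arXiv:2309.03408.

[21] X. Y. Zheng and K. F. Ng, Linear regularity for a collection of subsmooth sets in Banach spaces, SIAM J. Optim., 19 (2008), pp. 62–76.
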